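# A CONVERSE TO SPLIT CONFORMAL PREDICTION: VALIDITY FOR ALL SCORES AT ONE INTERIOR LEVEL FORCES EXCHANGEABILITY, UP TO ONE POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A laboratory that certifies early stops by conformal prediction chooses its own calibration cells. Drawing them i.i.d. is valid but can exhaust the replicate supply, so one would like a better design. We prove that the usual rule leaves almost no choice. Suppose unweighted split conformal prediction with $m$ calibration points has error at most $k/(m+1)$ for every score, for a single $k$ with $2\le k\le m-1$. Scores may be randomized, and deterministic ones suffice when the points are distinct. Then the test point is exchangeable with $m-1$ randomly chosen calibration points, and with all $m$ when $m$ is odd. The restrictions on $k$ and on parity are necessary. The converse is stable: at levels bounded away from 0 and 1, excess error $\Delta$ makes product moments of each fixed order symmetric to within $O(\Delta+e^{-cm})$. For randomized weighted conformal prediction with positive symmetric weights, validity at all levels is equivalent to weighted exchangeability. For arbitrary outcome-blind weights with bounded overlap and growing effective sample size, asymptotic validity holds exactly when the weighted pool becomes a calibrated forecast of the test point.

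## 1 INTRODUCTION

Conformal calibration is paid for in randomization. Anonymous (2027) control the rate at which a closed-loop battery campaign stops good cells by drawing its calibration arms i.i.d. from a pre-registered law. An i.i.d. stream may ask for more replicates of an arm than exist. In their main front-loaded configuration this voids the certificate in 36% of campaigns.

A balanced pool would avoid that loss and reduce variance as well. Their Proposition 6 shows that several such pools violate the conformal bound at particular thresholds, and it makes no claim about other designs. It also leaves room for a design that fails at some level yet works at the one level a laboratory uses.

Behind this gap lies a question about conformal prediction itself. Exchangeability is sufficient for the guarantee (Vovk et al., 2005). Is it necessary?

A converse faces three obstacles. *(C1) The hypothesis is one-sided and concerns one level.* A design could be conservative there, so the test rank need not be uniform. *(C2) A frozen score sees one point at a time.* It cannot inspect the sample and select the point that looks like the test point. *(C3) An exact converse could be brittle.* Very asymmetric designs might violate the bound by negligible amounts.

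**Contributions.** **(i) A converse.** For the unweighted rule, validity for all scores at one interior level forces exchangeability, up to one pool point when $m$ is even (Theorem 1). Each excluded case contains a counterexample (Proposition 1). **(ii) Linear stability.** At levels bounded away from 0 and 1, the worst-case excess error controls every fixed-order asymmetry, up to an exponentially small term (Theorem 2). Variance saved by balancing is then repaid proportionally in worst-case error (Corollary 1). **(iii) Weighted rules.** We give an exact characterization for the randomized rule at all levels (Theorem 3). We also give an asymptotic one, under bounded overlap, for the good-only weighted rule at one level (Theorem 4).

## 2 PROBLEM SETTING

**Notation.** A *design* is the joint law $P$ of a test point $Z_0$ and a pool $Z_1,\dots,Z_m$ in a standard Borel space. No independence is assumed. Outside Theorem 4 the rules ignore the order of the pool, so we shuffle it and take $P$ symmetric in $Z_1,\dots,Z_m$. Exchangeability always refers to the shuffled pool.

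A *score law* $F$ is a measurable family of continuous distribution functions $F_z$. Given the points, the scores $S_i\sim F_{Z_i}$ are independent. We call $F$ *homogeneous* if $F_z$ does not depend on $z$, and write $-F$ for the law of the negated scores.

The model has two readings. In a campaign, $Z_i$ is the arm of cell $i$, and $F$ combines the unknown cell laws with the frozen forecaster. In ordinary split conformal prediction, $Z_i$ is the whole data point and the score is a function $s(Z_i)$. If the points are almost surely distinct, validity for all functions $s$ implies validity for all score laws (Lemma 1).

**The design problem.** Let $R=\#\{1\le i\le m:S_i\le S_0\}$ and $p=(1+R)/(m+1)$. The rule stops when $p$ is small. Its worst-case excess error at rank $k\in\{1,\dots,m\}$ is

$$\Delta_k=\sup_F e_k(F),\qquad e_k(F)=\Pr\Big[p\le \tfrac{k}{m+1}\Big]-\tfrac{k}{m+1}.\tag{1}$$

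Homogeneous laws give $e_k=0$, so $\Delta_k\ge0$. The design is *valid at rank $k$* if $\Delta_k=0$. Rank $k$ is *interior* if $2\le k\le m-1$.

This is the rule of Anonymous (2027) when every cell is good and the acquisition law $\pi_n$ equals the calibration law $\pi_{\rm cal}$. Any certificate for all cell laws and acquisitions must cover that case.

For $1\le j\le m$ we measure asymmetry of order $j$ by

$$s_j=\sup_{h_0,\dots,h_j}\Big|\mathbb E\Big[\big(h_0(Z_0)h_1(Z_1)-h_1(Z_0)h_0(Z_1)\big)\prod_{i=2}^jh_i(Z_i)\Big]\Big|,\tag{2}$$

where the $h_i$ are measurable and take values in $[0,1]$. Product functions determine a law, and the pool is already symmetric. Hence $s_j=0$ exactly when $(Z_0,\dots,Z_j)$ is exchangeable.

## 3 METHOD

We turn an asymmetry of the design into a score law that violates the bound at the prescribed rank. There are two steps.

### 3.1 FROM ASYMMETRY TO RECORDS

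Define the *record defects*

$$d_j(F)=\Pr[S_0>\max(S_1,\dots,S_j)]-\tfrac1{j+1},\qquad d_0=0.$$

The probability is a line integral along the path $t\mapsto(F_z(t))_z$. Exchanging two adjacent score bins moves this path around a small loop. The resulting change in $d_j$ detects the expectation in (2), which resolves (C2).

### 3.2 FROM RECORDS TO ONE LEVEL

The *diluted* law $F^{t,\varepsilon}$ makes each point, independently, *low* with probability $t$, *active* with probability $\varepsilon$, and *high* otherwise. Low scores are uniform on $(-1,0)$ and high scores are uniform on $(1,2)$. Active scores follow $F$, mapped into $(0,1)$ by a fixed increasing bijection.

With $G_k(t)=\Pr[\mathrm{Bin}(m,t)\le k-1]$, Lemma 3 gives the identity

$$e_k(F^{t,\varepsilon})=\sum_{i=1}^m\frac{\varepsilon^{i+1}}{i!}\,G_k^{(i)}(t)\,d_i(F).\tag{3}$$

A small $\varepsilon$ isolates the first nonzero defect. We choose its sign by moving $t$ or negating the scores, which resolves (C1). Keeping $\varepsilon$ fixed and integrating over $t$ resolves (C3).

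## 4 THEORY

Table 1 summarizes the results. All proofs are in Appendix A.

**Theorem 1 (One level forces exchangeability).** *Let $2\le k\le m-1$ and suppose $\Delta_k=0$. Then $(Z_0,\dots,Z_{m-1})$ is exchangeable. The full vector $(Z_0,\dots,Z_m)$ is exchangeable if $m$ is odd, or if also $\Delta_{k'}=0$ for some rank $k'$ with $k'-k$ odd. In particular, for odd $m$, validity at one interior rank is equivalent to exchangeability.*

**Proposition 1 (The exceptions occur).** *Let $m\ge2$. Let $Z_0\sim\pi$ be independent of the pool, where $\pi$ charges finitely many arms and at least two. None of the following designs is exchangeable.*

1. *Let $m$ be even and $\pi$ uniform on $\{-1,1\}$. Draw the pool uniformly subject to $\prod_{i=1}^m Z_i=(-1)^k$. Then $\Delta_k=0$.*
2. *A stratified pool, holding exactly $m\pi(a)$ cells of each arm $a$, has $\Delta_1=0$.*
3. *A pool whose cells all share one arm drawn from $\pi$ has $\Delta_m=0$.*

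**Theorem 2 (Linear stability).** *For every $j\ge1$ and $\lambda\in(0,1/4]$ there is a constant $C(j,\lambda)$ with the following property. For every design with $m\ge j$ and every rank with $2\lambda\le k/(m+1)\le1-2\lambda$,*

$$s_j\le C(j,\lambda)\,\big(\Delta_k+e^{-\lambda m/3}\big).$$

*The constant depends on neither $m$ nor the underlying space.*

We turn to weights. Let $\mathcal B$ be the unordered bag of all $m+1$ points. *Symmetric weights* have the form $W_i\propto\omega(Z_i,\mathcal B)$, with $\omega>0$ measurable and $\sum_{i=0}^mW_i=1$. With $U$ an independent uniform variable, the randomized weighted p-value is

$$p^{\rm r}=UW_0+\sum_{i=1}^mW_i\mathbf 1\{S_i<S_0\}.\tag{4}$$

Call the design *weighted exchangeable* if the measure $dP/W_0$ is invariant under all permutations of the $m+1$ coordinates. For $\omega=\omega(z)$ this is the covariate-shift form of the condition of Tibshirani et al. (2019).

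**Theorem 3 (Weighted converse).** *For symmetric weights, $\Pr[p^{\rm r}\le\alpha]\le\alpha$ holds for all $\alpha\in(0,1)$ and all score laws if and only if the design is weighted exchangeable.*

The last result allows any outcome-blind weights, whether exact, estimated or hand-chosen. Let $(Z_i,W_i)_{i=0}^m$ have any joint law with $W_i\ge0$, $W_0>0$, $\sum_iW_i=1$ and $\sum_iW_i^2\le v\le1$. Thus $1/v$ bounds the effective sample size from below.

A *cell law* assigns to each $z$ a joint law of a goodness label and a continuously distributed score. Given points and weights, the cells are independent and cell $i$ follows the law at $Z_i$. The good-only rule and its worst-case excess are

$$p^{\rm g}=\frac{W_0+\sum_{i\ge1\text{ good}}W_i\mathbf 1\{S_i\le S_0\}}{W_0+\sum_{i\ge1\text{ good}}W_i},\qquad \Gamma_\alpha=\sup_{\text{cell laws}}\Big\{\Pr[p^{\rm g}\le\alpha,\ 0\text{ good}]-\alpha\Pr[0\text{ good}]\Big\}.$$

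Regard the random measure $\mu=\sum_{i=0}^mW_i\delta_{Z_i}$ as a forecast of $Z_0$. Its *calibration error* is

$$\kappa=\sup_{g,h,\varphi}\mathbb E\big[\varphi(\mu(g))\,\big(h(Z_0)-\mu(h)\big)\big],$$

where $g,h$ take values in $[0,1]$ and $\varphi:\mathbb R\to[-1,1]$ is 1-Lipschitz. It vanishes when the conditional law of $Z_0$ given $\mu$ is $\mu$.

The design has *overlap* $B\ge1$ if, for some probability measure $\rho$ and all $h$ with values in $[0,1]$,

$$\mathbb E\sum_{i\ne l}W_iW_l\,h(Z_i)h(Z_l)\le B\rho(h)^2.\tag{5}$$

On $M$ arms this always holds with $B=M^2$ and $\rho$ uniform. On any space it holds with $B=b^2b'$ if $W_i\le b/(m+1)$ and the average law of a pair of points has density at most $b'$ with respect to $\rho\otimes\rho$.

**Theorem 4 (Asymptotic validity is forecast calibration).** *For every $\alpha\in(0,1)$,*

$$\frac{\min(\alpha,1-\alpha)}{16}\,\kappa^2-12\sqrt v\ \le\ \Gamma_\alpha\ \le\ 8(B\kappa)^{1/4}+3\sqrt v .$$

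*Only the upper bound uses (5). Along any sequence of designs with $v\to0$ and $B$ bounded, the following are therefore equivalent: $\Gamma_\alpha\to0$ for one $\alpha$; $\Gamma_\alpha\to0$ for every $\alpha$; $\kappa\to0$.*

Table 1: What each guarantee requires of the design. Every row quantifies over all score laws or cell laws.

| Rule | Guarantee | Requirement |
|---|---|---|
| Unweighted, $m$ odd | one interior rank | exchangeability (equivalent) |
| Unweighted, $m$ even | one interior rank | exchangeability with $m-1$ pool points |
| Unweighted | excess $\Delta$ at a level away from 0 and 1 | $s_j=O(\Delta+e^{-cm})$ for fixed $j$ |
| Randomized, symmetric weights | all levels | weighted exchangeability (equivalent) |
| Good-only, $v\to0$, $B$ bounded | vanishing excess at one level | $\kappa\to0$ (equivalent) |

**Scope of the guarantees.** The theorems concern the worst score, which may depend on $m$. A particular forecaster can be safe under a design that fails them. At a nominal level strictly between two grid points, the non-randomized rule has slack below $1/(m+1)$. At a fixed such level, Theorem 2 gives $s_j=O(1/m)$ in place of exact symmetry.

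## 5 CONSEQUENCES FOR DESIGNS

We report no experiments. In the quantitative statements below, $k/(m+1)\in[2\lambda,1-2\lambda]$ and $c_\lambda=1/C(2,\lambda)$.

**Corollary 1 (The price of balance).** *Let the test arm have law $\pi$ and be independent of the pool.*

1. *Validity at any one interior rank forces $Z_1,\dots,Z_{m-1}$ to be i.i.d. from $\pi$. Hence a design that never uses more than $m-2$ cells of some arm with $\pi(a)>0$ is invalid at every interior rank.*
2. *If $Z_1\sim\pi$, then every $h$ with values in $[0,1]$ satisfies*
$$\Delta_k\ge c_\lambda\Big|\operatorname{Var}\Big(\frac1m\sum_{i=1}^mh(Z_i)\Big)-\frac{\operatorname{Var}_\pi h}{m}\Big|-e^{-\lambda m/3}.$$
3. *For fixed $\pi$ charging at least two arms, stratified pools have $\Delta_k=\Theta(1/m)$.*

Part 1 covers all the composition laws that Anonymous (2027) left open. Part 3 shows that the linear dependence in Theorem 2 cannot be improved.

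**Corollary 2 (Individual time series).** *Let $(X_t)$ be stationary, with pool $X_1,\dots,X_m$ and test point $X_{m+1}$. Suppose $h(X_t)\in[0,1]$ has absolutely summable autocovariances $r_1,r_2,\dots$. Then $\liminf_{m}m\Delta_k\ge c_\lambda\big|\sum_{l\ge1}r_l\big|$.*

**Corollary 3 (The weights determine the design).** *On finitely many arms, let the test arm have a full-support law $\pi_n$ and be independent of the pool. Require (4) to be valid at all levels for all score laws.*

1. *For $\omega(a)=\pi_n(a)/\pi_{\rm cal}(a)$, with $\pi_{\rm cal}$ of full support, this holds exactly when the pool is i.i.d. from $\pi_{\rm cal}$.*
2. *For $\omega(a,\mathcal B)=\pi_n(a)/N_a$, where $N_a$ counts arm $a$ in the bag, it holds exactly when the pool's count vector is uniform over all nonnegative integer vectors with sum $m$.*

**What a laboratory can change.** One can escape these results by changing which cells the rule reads. Take a stratified pool with $n_a\ge1$ cells per arm, and discard one cell of the test cell's arm. The bag is then constant, and each ordering has probability proportional to $\pi_n(Z_0)/n_{Z_0}$. This design is weighted exchangeable for $\omega(a)=\pi_n(a)/n_a$, so (4) is exact. Bhattacharyya & Barber (2024) give a related level correction for grouped data.

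**Why Theorem 3 randomizes.** Let $m=1$, $\omega(a)=1$ and $\omega(b)=2$. Let $(Z_0,Z_1)$ equal $(a,a)$ with probability $0.9$ and $(b,a)$ otherwise. With $U=1$ in (4), the p-value lies in $\{1/2,2/3,1\}$. It is at most $1/2$ with probability $0.45$, and at most $2/3$ with probability at most $0.55$. It is therefore valid at all levels without weighted exchangeability.

## 6 RELATED WORK

**Sufficient conditions.** Weighted conformal prediction (Tibshirani et al., 2019) and its generalizations (Prinster et al., 2024; Barber & Tibshirani, 2025) derive a valid rule from a known sampling law. The "if" direction of Theorem 3 is their argument. Barber et al. (2023), Oliveira et al. (2024) and Barber & Pananjady (2025) bound the loss of coverage under drift or dependence. The last also show sharpness over a class of mixing processes. Our lower bounds apply to each design individually.

**Converses and counterexamples.** The closest results are Proposition 6 of Anonymous (2027) and the observation of Wieczorek (2023) that it quantifies. Both treat particular sampling families. The classical converses fix the data model and characterize the procedure. Similar tests must be permutation tests (Lehmann & Stein, 1949), and symmetric predictors valid under exchangeability are essentially conformal (Vovk et al., 2005; Angelopoulos et al., 2024). Li (2026) studies optimality among rules valid under weighted exchangeability. We fix the procedure and characterize the data law, and we know of no earlier such characterization from a single level. The comparison in Proposition 1(2) is classical; compare Hoeffding (1956).

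**Forecast calibration.** One flat rank histogram does not certify an ensemble forecast (Hamill, 2001), and the choice of test quantity governs what rank checks detect (Modrák et al., 2025). Our $\kappa$ is a variant of smooth calibration (Kakade & Foster, 2008) in the projected form of Gopalan et al. (2024).

## 7 LIMITATIONS AND CONCLUSION

**Limitations.** The exact weighted converse needs randomization and all levels, and we have no exact one-level version of it. The exponents in Theorem 4 do not match, and the constants in Theorem 2 are not optimized. A violation of order $1/m$ may be acceptable in practice. We do not address reuse of a pool after a stop has fed back into the acquisition.

**Conclusion.** For the unweighted split conformal rule, the guarantee for all scores at one interior level already implies exchangeability, up to one point. The i.i.d. calibration stream is therefore essentially the only design that this rule admits when the test arm is drawn independently of the pool.

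## A PROOFS

**Lemma 1 (Deterministic scores suffice).** *Suppose $Z_0,\dots,Z_m$ are almost surely distinct. For every $F$ and $\alpha$, the supremum of $\Pr[p\le\alpha]$ over measurable score functions is at least its value under $F$. The same holds for (4).*

*Proof.* Write $S_i=f(Z_i,U_i)$, with $f$ the quantile map and $U_i$ independent uniforms. Take refining finite partitions that separate points. Give each part its own independent uniform variable, and let $s(z)=f(z,U_{\mathrm{part}(z)})$.

When the points lie in distinct parts, these scores have the conditional law prescribed by $F$. That event has probability tending to one. So the average of $\Pr[p\le\alpha]$ over the random function $s$ tends to its value under $F$. The supremum is at least the average. □

**Lemma 2 (Loops).** *For $1\le j\le m$, $s_j\le C_j\sup_F|d_j(F)|$, where $C_j$ depends only on $j$.*

*Proof.* Fix $h_0,\dots,h_j$ and $c\in[0,1/(j+1)]^{j+1}$, and put $f=\sum_{i=2}^jc_ih_i$. Let $F^c_z$ be the mixture of the uniform laws on $(0,1),(1,2),(2,3),(3,4)$ with probabilities $f(z)$, $c_1h_1(z)$, $c_0h_0(z)$ and the remainder. Let $\tilde F^c$ exchange the two middle probabilities.

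For a finite measure $Q$ symmetric in $z_1,\dots,z_j$, set

$$I_Q(F)=\iint\prod_{i=1}^jF_{z_i}(t)\,dF_{z_0}(t)\,dQ .$$

The first and last bins contribute equally to $I_Q(F^c)$ and $I_Q(\tilde F^c)$. The middle bins contribute to $I_Q(F^c)$ the amount

$$\int\!\!\int_0^1\Big[c_1h_1(z_0)\prod_{i=1}^j(f+uc_1h_1)(z_i)+c_0h_0(z_0)\prod_{i=1}^j(f+c_1h_1+uc_0h_0)(z_i)\Big]du\,dQ.\tag{6}$$

For $\tilde F^c$, exchange $c_0h_0$ with $c_1h_1$. Thus $I_Q(F^c)-I_Q(\tilde F^c)$ is a homogeneous polynomial of degree $j+1$ in $c$. By symmetry of $Q$, its coefficient of $c_0c_1\cdots c_j$ is

$$j!\int\big(h_0(z_0)h_1(z_1)-h_1(z_0)h_0(z_1)\big)\prod_{i=2}^jh_i(z_i)\,dQ.\tag{7}$$

For $Q=P$ the polynomial equals $d_j(F^c)-d_j(\tilde F^c)$, so it is bounded on the cube by $2\sup_F|d_j|$. On this finite-dimensional space of polynomials, each coefficient is bounded by a constant times the supremum over the cube. □

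**Lemma 3 (Dilution).** *Write $G_k(t)=\sum_{j=0}^m a_{kj}t^j$. Then*

$$e_k(F)=\sum_{j=1}^ma_{kj}d_j(F),\qquad a_{km}=(-1)^{m-k+1}\binom{m-1}{k-1},\tag{8}$$

$$d_j(-F)=\sum_{i=1}^j(-1)^i\binom ji d_i(F),\tag{9}$$

*and (3) holds whenever $t,\varepsilon\ge0$ and $t+\varepsilon\le1$.*

*Proof.* Let $Y_i=\mathbf 1\{S_i<S_0\}$. The indicator of $R\le k-1$ is a symmetric multilinear polynomial in the $Y_i$. Since the pool is symmetric, its expectation is a fixed linear combination of the moments $\mathbb E[Y_1\cdots Y_j]=1/(j+1)+d_j$. Evaluating this combination on i.i.d. Bernoulli$(t)$ variables identifies its coefficients as $a_{kj}$. Subtracting the homogeneous case gives the first part of (8). The second follows from

$$G_k'(t)=-m\binom{m-1}{k-1}t^{k-1}(1-t)^{m-k}.\tag{10}$$

Expanding $\mathbb E\prod_{i\le j}(1-Y_i)$ and subtracting the homogeneous case gives (9).

Under $F^{t,\varepsilon}$, the rank of an inactive test point has a law that does not depend on $F$. An active test point exceeds $j$ given pool points exactly when each is low, or active with a smaller score. Subtracting the homogeneous case once more,

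$$d_j(F^{t,\varepsilon})=\sum_{i=1}^j\binom ji t^{j-i}\varepsilon^{i+1}d_i(F).$$

Insert this into (8) and use $\sum_ja_{kj}\binom jit^{j-i}=G_k^{(i)}(t)/i!$. □

**Lemma 4 (Sign changes).** *If $2\le k\le m-1$ and $2\le i\le m-1$, then $G_k^{(i)}$ takes both signs on $(0,1)$.*

*Proof.* By (10), $G_k'$ has degree $m-1$, its roots are $0$ and $1$, and their mean with multiplicity is $(k-1)/(m-1)\in(0,1)$.

Differentiating a real-rooted polynomial of degree at least two preserves the mean of its roots. It lowers each multiplicity by one and inserts one simple root between consecutive distinct roots. By induction, every nonconstant derivative of $G_k'$ has all its roots in $[0,1]$, and those in $(0,1)$ are simple.

Now $G_k^{(i-1)}$ has degree at least two. If it had only one distinct root, that root would be multiple and equal to the mean, which is impossible. Rolle's theorem therefore gives a root of $G_k^{(i)}$ in $(0,1)$, and this root is simple. □

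**Proof of Theorem 1.** If $d_m$ vanishes for all score laws, Lemma 2 gives full exchangeability. Otherwise let $i\ge1$ be the least index for which $d_i$ is not identically zero. Divide (3) by $\varepsilon^{i+1}$ and let $\varepsilon\downarrow0$. Since $\Delta_k=0$,

$$G_k^{(i)}(t)\,d_i(F)\le0\qquad\text{for all }t\in(0,1)\text{ and all }F.\tag{11}$$

By (9) and minimality, $d_i(-F)=(-1)^id_i(F)$. As $G_k^{(i)}$ is a nonzero polynomial, (11) excludes odd $i$. By Lemma 4 it also excludes $2\le i\le m-1$. Hence $i=m$ and $m$ is even.

In particular $d_{m-1}\equiv0$, so $(Z_0,\dots,Z_{m-1})$ is exchangeable by Lemma 2. Moreover, (8) reduces to $e_{k'}=a_{k'm}d_m$ for every $k'$. If $k'-k$ is odd, then $a_{k'm}$ and $a_{km}$ have opposite signs. Validity at both ranks would force $d_m\equiv0$, a contradiction.

Conversely, an exchangeable design has $d_j\equiv0$ for all $j$, so (8) gives $\Delta_k=0$. □

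**Proof of Proposition 1.** An exchangeable vector with one coordinate independent of the others is i.i.d. None of the three pools is i.i.d. Write $\bar F=\sum_a\pi(a)F_a$.

1. The pool has density $1+(-1)^k\prod_iz_i$ with respect to the uniform law. Hence $d_j\equiv0$ for $j<m$, and
$$d_m=(-1)^k\int\big((F_1-F_{-1})/2\big)^m\,d\bar F.$$
The integral is nonnegative because $m$ is even. The coefficient $a_{km}$ has sign $(-1)^{k+1}$, so $e_k\le0$.
2. By the arithmetic–geometric mean inequality, $\Pr[R=0]=\int\prod_a(1-F_a)^{m\pi(a)}d\bar F\le\int(1-\bar F)^md\bar F=1/(m+1)$.
3. By Jensen's inequality, $\Pr[R=m]=\int\sum_a\pi(a)F_a^m\,d\bar F\ge1/(m+1)$. □

**Proof of Theorem 2.** By Lemma 2 it suffices to bound $|d_j(F)|$ uniformly in $F$. Put $\zeta=e^{-\lambda m/3}$. We may assume $\zeta\le\lambda^j/2$, since otherwise $|d_j|\le1\le2\lambda^{-j}\zeta$. Define

$$\Phi_F(u)=e_k\big(F^{(1-\lambda)u,\lambda}\big)\le\Delta_k,\qquad u\in[0,1].$$

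*Step 1: moments of $\Phi_F$.* Realize all these laws together. Each point is active with probability $\lambda$. An inactive point receives an independent uniform mark and is low when its mark is below $u$.

Let $N\sim\mathrm{Bin}(m,\lambda)$ count the active pool points, and put $K=\min(k,m+1-k)\ge2\lambda m$. Chernoff's bound gives $\Pr[N>K]\le\zeta$.

Suppose the test point is active and $N\le K$. Let $R'\le N$ count the active pool scores below $S_0$, so that $0\le k-R'\le m-N+1$. Let $V_{(r)}$ be the $r$-th smallest of the $m-N$ pool marks, with $V_{(0)}=0$ and $V_{(m-N+1)}=1$. For $u\in(0,1)$, the rule stops exactly when $u\le V_{(k-R')}$. Its stop indicator therefore integrates against $lu^{l-1}du$ to $V_{(k-R')}^l$.

Write $x^{\overline l}$ and $x^{\underline l}$ for rising and falling factorials. Beta moments, Vandermonde's identity and pool symmetry give, respectively,

$$\mathbb E\big[V_{(r)}^l\mid N\big]=\frac{r^{\overline l}}{(m-N+1)^{\overline l}},\qquad (k-R')^{\overline l}=\sum_{i=0}^l(-1)^i\binom li (R')^{\underline i}\,k^{\overline{l-i}},$$

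$$\mathbb E\big[(R')^{\underline i}\mid N\big]=N^{\underline i}\Big(\frac1{i+1}+d_i(F)\Big).$$

Subtract the same computation for a homogeneous law. The contribution of an inactive test point cancels. For $1\le l\le j$ we obtain

$$\Big|\int_0^1lu^{l-1}\Phi_F(u)\,du-\lambda\sum_{i=1}^l(-1)^ib_{li}\,d_i(F)\Big|\le\zeta,\tag{12}$$

where

$$b_{li}=\binom li\,\mathbb E\Big[\frac{N^{\underline i}\,k^{\overline{l-i}}}{(m-N+1)^{\overline l}}\,\mathbf 1\{N\le K\}\Big].$$

On $\{N\le K\}$, both $N$ and $k$ are at most $m-N+1$. Hence $0\le b_{li}\le\binom li$. For $N\ge l$ we have $(m-N+1)^{\overline l}\le m^{\underline l}$, and so

$$b_{ll}\ge\mathbb E\big[N^{\underline l}/m^{\underline l}\big]-\zeta=\lambda^l-\zeta\ge\lambda^l/2.$$

*Step 2: from one side to both.* Add (12) with $l=1$ for $F$ and for $-F$. Since $d_1(-F)=-d_1(F)$, this gives $\int\Phi_F+\int\Phi_{-F}\ge-2\zeta$. Hence $\int\Phi_F\ge-\Delta_k-2\zeta$, and

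$$\int|\Phi_F|=2\int(\Phi_F)_+-\int\Phi_F\le3\Delta_k+2\zeta.$$

*Step 3: solving the triangular system.* Now (12) yields

$$\tfrac12\lambda^{l+1}|d_l(F)|\le l(3\Delta_k+2\zeta)+\zeta+\lambda\sum_{i<l}\binom li|d_i(F)|.$$

Induction on $l\le j$ completes the proof. □

**Proof of Theorem 3.** *Necessity.* Negating the scores and replacing $U$ by $1-U$ turns $p^{\rm r}$ into $1-p^{\rm r}$. Both are therefore superuniform, so $p^{\rm r}$ is uniform under every $F$. Consequently

$$\mathbb E\,e^{p^{\rm r}}=\mathbb E\Big[\frac{e^{W_0}-1}{W_0}\int\prod_{i=1}^m\Big(1+(e^{W_i}-1)F_{Z_i}(t)\Big)dF_{Z_0}(t)\Big]$$

does not depend on $F$.

Evaluate this at the laws $F^c$ and $\tilde F^c$ of Lemma 2 with $j=m$, subtract, and expand the product. As in (6), a term with $l$ factors $F_{Z_i}$ contributes a homogeneous polynomial of degree $l+1$ in $c$. The part of degree $m+1$ is $I_Q(F^c)-I_Q(\tilde F^c)$ for the finite, pool-symmetric measure

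$$dQ=\frac{\prod_{i=0}^m(e^{W_i}-1)}{W_0}\,dP.$$

This part must vanish. So (7) is zero for all $h_0,\dots,h_m$, and $Q$ is permutation invariant. The numerator above is a positive symmetric function, so $dP/W_0$ is invariant too.

*Sufficiency.* Extend $d\nu=dP/W_0$ by the scores, which preserves invariance. Put $p_i=UW_i+\sum_lW_l\mathbf 1\{S_l<S_i\}$. As $U$ varies, the $p_i$ sweep out intervals of lengths $W_i$ that partition $[0,1]$. Thus $\sum_iW_i\Pr_U[p_i\le\alpha]=\alpha$. By invariance,

$$\Pr[p^{\rm r}\le\alpha]=\int W_0\Pr\nolimits_U[p_0\le\alpha]\,d\nu=\frac{\alpha|\nu|}{m+1}.$$

Taking $\alpha=1$ shows that the total mass $|\nu|$ is $m+1$. □

**Proof of Theorem 4.** *Lower bound.* Take $g,h,\varphi$ that give a value $\kappa'\in(0,1]$ in the definition of $\kappa$. Replacing $g$ by $1-g$ and $\varphi(u)$ by $\varphi(1-u)$ if necessary, assume $\mathbb E[g(Z_0)-\mu(g)]\le0$. Put $\varepsilon=\kappa'/2$, $\ell=\min(\alpha,1-\alpha)/4$, and

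$$y_z(t)=t-g(z)+\varepsilon h(z)\varphi(t).$$

Each $y_z$ has slope in $[1/2,3/2]$. Also $y_z(-1)\in[-5/2,-1/2]$ and $y_z(2)\in[1/2,5/2]$.

Make every cell good. Let $F_z=\alpha+\ell y_z$ on $[-1,2]$, extended linearly to $0$ at $t=-2$ and to $1$ at $t=3$. The densities of any two $F_z$ then have ratio at most $3$ almost everywhere on $[-2,3]$.

Put $p^\circ=\sum_{i=0}^mW_iF_{Z_i}(S_0)$. Given points and weights, $p^\circ$ has density at most $3$. Given $S_0$ as well, $p^{\rm g}-p^\circ$ has mean in $[0,W_0]$ and variance at most $\sum_{i\ge1}W_i^2$. Its second moment is thus at most $v$. By Chebyshev's inequality,

$$\big|\Pr[p^{\rm g}\le\alpha]-\Pr[p^\circ\le\alpha]\big|\le3\int_{\mathbb R}\min(1,v/u^2)\,du=12\sqrt v.$$

Let $\tau\in(-1,2)$ solve $\mu(y(\tau))=0$. Then $|\tau-\mu(g)|\le\varepsilon$ and $\Pr[p^\circ\le\alpha]=\alpha+\ell\,\mathbb E\,y_{Z_0}(\tau)$. Subtracting $\mu(y(\tau))=0$ gives

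$$\mathbb E\,y_{Z_0}(\tau)=-\mathbb E[g(Z_0)-\mu(g)]+\varepsilon\,\mathbb E\big[\varphi(\tau)(h(Z_0)-\mu(h))\big]\ge\varepsilon\kappa'-\varepsilon^2=\kappa'^2/4.$$

Let $\kappa'\uparrow\kappa$. If $\kappa=0$, the bound follows from $\Gamma_\alpha\ge0$, which the all-bad law shows.

*Upper bound.* We may assume $B\kappa\le1$, as otherwise the bound exceeds one. If $\kappa=0$, run the argument with a small positive number in its place and pass to the limit.

Fix a cell law. Put $x_t(z)=\Pr[\text{good},S\le t\mid z]$, $\gamma=x_\infty$, and $H_t=x_t+\alpha(1-\gamma)$, which takes values in $[0,1]$. The rule stops exactly when

$$Y=(1-\alpha)W_0+\sum_{i\ge1\text{ good}}W_i\big(\mathbf 1\{S_i\le S_0\}-\alpha\big)\le0.$$

Condition on points, weights, and a good test cell with $S_0=t$. Then $Y-(\mu(H_t)-\alpha)$ has second moment at most $v$, as before.

Set $\eta=\sqrt v+(B\kappa)^{1/4}\le2$. Let $\psi(u)=1$ for $u\le\alpha+\eta$, and $\psi(u)=\eta^2/(u-\alpha)^2$ otherwise. By Chebyshev's inequality, the conditional stop probability is at most $\psi(\mu(H_t))$. The function $\psi$ is nonincreasing and $(2/\eta)$-Lipschitz, and $\int_\alpha^\infty\psi=2\eta$.

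Let $J=\lceil\sqrt{B/\kappa}\,\rceil$. By continuity there are $-\infty=t_0\le\dots\le t_J=\infty$ such that each $h_j=x_{t_j}-x_{t_{j-1}}$ has $\rho(h_j)\le1/J$. Since $\sum_jh_j\le1$, (5) gives $\sum_j\mathbb E\,\mu(h_j)^2\le B/J+v$.

Monotonicity of $\psi$ and the definition of $\kappa$ give

$$\Pr[p^{\rm g}\le\alpha,\ 0\text{ good}]\le\sum_j\mathbb E\big[\psi(\mu(H_{t_{j-1}}))\,h_j(Z_0)\big]\le\mathbb E\sum_j\psi(\mu(H_{t_{j-1}}))\,\mu(h_j)+\frac{2J\kappa}{\eta}.$$

The last sum is a left Riemann sum of $\psi$, starting at $\alpha-\alpha\mu(\gamma)$ with steps $\mu(h_j)$. It is at most $\alpha\mu(\gamma)+2\eta+\eta^{-1}\sum_j\mu(h_j)^2$. Also $\mathbb E\,\mu(\gamma)\le\Pr[0\text{ good}]+\kappa$. Therefore

$$\Gamma_\alpha\le\kappa+2\eta+\frac{2J\kappa+B/J+v}{\eta}\le\kappa+2\eta+\frac{5\sqrt{B\kappa}+v}{\eta}\le8(B\kappa)^{1/4}+3\sqrt v.\qquad\square$$

**Proof of Corollaries 1 and 2.** Part 1 of Corollary 1 follows from Theorem 1, because an exchangeable vector with one coordinate independent of the others is i.i.d. The first $m-1$ pool arms then all equal $a$ with probability $\pi(a)^{m-1}>0$.

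Taking $h_0=1$ and $h_1=h_2=h$ in (2) gives

$$s_2\ge\big|\mathbb E[h(Z_1)h(Z_2)]-\mathbb E[h(Z_0)h(Z_2)]\big|.\tag{13}$$

In part 2 the right side is $|\operatorname{Cov}(h(Z_1),h(Z_2))|$. The stated difference of variances equals $(1-1/m)$ times that covariance, so Theorem 2 applies.

For part 3, the indicator of an arm has a constant pool average, which gives the lower bound. For the upper bound, draw the test arm by copying the arm of a uniformly chosen pool slot $I$. Substituting $S_0$ for $S_I$ preserves the law of the pool and its independence from $I$. So the number of other slots scoring below $S_0$ is uniform on $\{0,\dots,m-1\}$. That number is at most $R$, whence $\Delta_k\le k/m-k/(m+1)<1/m$.

In Corollary 2 the right side of (13) is

$$\Big|\frac{2}{m(m-1)}\sum_{l=1}^{m-1}(m-l)r_l-\frac1m\sum_{l=1}^mr_l\Big|=\frac1m\Big|\sum_{l\ge1}r_l\Big|+o(1/m),$$

and Theorem 2 applies again. □

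**Proof of Corollary 3.** The normalizer of the weights is symmetric, so it can be ignored in Theorem 3. In part 1 the condition says that $\pi_{\rm cal}(a_0)\Pr[Z_1=a_1,\dots,Z_m=a_m]$ is symmetric. This holds exactly when the pool is i.i.d. from $\pi_{\rm cal}$.

In part 2 let $D$ be the law of the pool's count vector, and let $\mathbf 1_a$ be the unit vector of arm $a$. A sequence with bag counts $N$ and test arm $a$ has probability

$$\frac{\pi_n(a)}{N_a}\,D(N-\mathbf 1_a)\,\frac{\prod_bN_b!}{m!}.$$

The condition is therefore $D(N-\mathbf 1_a)=D(N-\mathbf 1_b)$ whenever $N_a,N_b\ge1$. Moving one cell at a time connects all count vectors, so this holds exactly when $D$ is uniform. □
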